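# Network Pricing to within a Constant per Flight Leg under Smooth Independent Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we develop an upper bound and a pricing policy for network revenue management problems that differ by a constant per flight leg. We consider Poisson requests with time-varying rates, a continuum of prices and no cross-price effects. There are $m$ flight legs and each itinerary uses at most $L$ seats. For exponential demand functions with price sensitivities in $[1,K]$, the expected revenue of our policy is within $\bar C\,m\,(1+\ln\alpha)$ of our bound, where $\bar C$ is a polynomial in $K$ and $L$, and $\alpha\ge1$ bounds the ratio of unconstrained demand to capacity. The guarantee has no other dependence on the capacities, the horizon or the network, and it needs no nondegeneracy assumption. It also holds for other demand functions that satisfy a curvature condition, including linear ones when no itinerary is close to being priced out. We show that it is NP-hard to estimate the optimal revenue to within a small multiple of $m(1+\ln\alpha)$, even when $K=1$ and $L=3$. In contrast to our bound, the bounds obtained by allocating revenue among the flight legs can have an error that grows without limit on a network with two legs.

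---

An airline that adjusts its prices dynamically needs two things from a solution method. One is a pricing policy, and the other is an upper bound that shows how much revenue the policy gives up. The dynamic programming formulation provides both, but its state space grows exponentially with the number of flight legs.

The customary substitute is the deterministic program of Gallego and van Ryzin (1997). Erdelyi and Topaloglu (2011) improve on it with two methods that decompose the pricing problem by the flight legs. In their experiments, one method gives the tighter bounds and the other gives the better policies, and the best policy remains about 2% to 14% below the best bound. This raises the question of how close a tractable bound and a tractable policy can be brought together on a large network.

In this paper, we answer this question for smooth demand functions without cross-price effects. We work in continuous time with a continuum of prices, whereas Erdelyi and Topaloglu (2011) discretize both. If the curvature of the revenue functions, the length of the itineraries and the tightness of the capacities stay in fixed ranges, then our bound and our policy differ by a constant per flight leg. The legs may have any number of seats, the itineraries may have arbitrarily thin demand, and the demand may vary arbitrarily between time periods. The deterministic program may be degenerate or badly conditioned.

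Both constructions come from one calculation. After an unexpected sale, the airline must recover the seats by selling less in the future or by giving up safety capacity. The cheapest way to do so solves a least squares problem over the whole network. Our policy applies this solution, and our bound subtracts its total cost from the deterministic bound. The difficulty is that the least squares problem itself changes as the sales take place. We show that the accumulated effect of these changes is bounded by a constant per leg.

Several papers bound the revenue loss as demand and capacity grow on a fixed network. Jasin (2014) obtains a logarithmic loss by correcting the deterministic demand rates in response to sales, and Atar and Reiman (2012) study a related policy. Our policy builds on this idea. The closest result to ours is by Wang and Wang (2022). For stationary demand and under a nondegeneracy condition, they show that re-solving the deterministic program loses a constant relative to the optimal policy, although the deterministic bound can be off by a logarithm. Ao, Jiang and Simchi-Levi (2026) obtain a logarithmic loss while allowing zero or nonunique dual prices. For capacity control without nondegeneracy, Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain constant losses with finitely many fares, and Jiang, Ma and Zhang (2022) obtain polylogarithmic losses with continuous fares. The constants in these results depend on the network.

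Guarantees that are uniform over networks have mainly been multiplicative, as in Ma, Rusmevichientong, Sumida and Topaloglu (2020) and Ma, MacRury and Zhang (2024). Topaloglu (2009) and Zhang and Lu (2013) give other decomposition methods. Our analysis borrows the scaling of steps by slack from Dikin (1967), a type of second derivative estimate from Vaidya (1996) and a determinant identity familiar from Lai and Wei (1982). With a single price sensitivity, our correction is a log-determinant similar to the one that Barvinok and Hartigan (2010) use to count integer points.

Our contributions are as follows. 1) Under the curvature condition in Section 2, we give an explicit upper bound and a policy that differ by $O(m(1+\ln\alpha))$, with a constant that depends only on $K$ and $L$. 2) Under the same condition, we determine the error of the deterministic bound to the same accuracy and show that it is at most logarithmic per leg. 3) We show that revenue allocation bounds cannot attain our accuracy, and that no polynomial time estimate of the optimal revenue improves on its order unless P = NP.

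Section 1 formulates the problem. Section 2 describes the deterministic program and our assumption. Sections 3 and 4 develop the bound and the policy. Section 5 examines the limits of other bounds, and Section 6 concludes. All proofs are in the appendix.

## 1 Problem Formulation

There are $m$ flight legs with integer capacities $c_i\ge1$. A sale of itinerary $j$ consumes a nonzero vector $a_j\in\mathbb Z_+^m$ of seats, with $\sum_i a_{ij}\le L$. The horizon $[0,\tau]$ is divided into finitely many periods, and the problem data are constant within each period.

We call a pair $k=(j,t)$ a *market* and write $a_k=a_j$. Markets without demand are omitted. To sum over the markets that remain at time $t$, we use the notation

$$\int_t f_k=\int_t^\tau\sum_j f_{(j,r)}\,dr .$$

Requests arrive according to Poisson processes. Choosing a price in market $k$ is equivalent to choosing a demand rate $\lambda\in[0,\bar\lambda_k]$, which generates revenue at rate $R_k(\lambda)$. Here $\bar\lambda_k$ is the revenue maximizing rate, as it is never useful to exceed this rate. The function $R_k$ is continuous and strictly concave, with $R_k(0)=0$ and $R_k'(\bar\lambda_k)=0$. An itinerary must be closed when its seats are not available. The value functions satisfy

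$$-\partial_tV_t(x)=\sum_{j:\,a_j\le x}\ \max_{0\le\lambda\le\bar\lambda_{jt}}\Big\{R_{jt}(\lambda)-\lambda\,[V_t(x)-V_t(x-a_j)]\Big\}\tag{1}$$

with $V_\tau(\cdot)=0$, and the optimal total expected revenue is $V_0(c)$. We measure the tightness of the capacities by

$$\alpha=\max\Big\{1,\ \max_i\frac1{c_i}\int_0a_{ik}\bar\lambda_k\Big\}.$$

## 2 Deterministic Program

The deterministic program maximizes $\int_0R_k(\lambda_k)$ subject to $\int_0a_k\lambda_k\le c$. Its optimal objective value $\hat z$ is an upper bound on $V_0(c)$; see Gallego and van Ryzin (1997). Letting $S_k(\theta)=\max_{0\le\lambda\le\bar\lambda_k}\{R_k(\lambda)-\theta\lambda\}$, the dual function is

$$D(\pi)=\pi\cdot c+\int_0S_k(a_k\cdot\pi).$$

Given bid prices $\pi>0$, we write $\theta_k=a_k\cdot\pi$ and let $\hat\lambda_k$ be the maximizer that defines $S_k(\theta_k)$. These planned rates leave the slack $\hat s=c-\int_0a_k\hat\lambda_k=\nabla D(\pi)$.

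We fix $K\ge1$ and let $\nu$ be a sufficiently large polynomial in $K$ and $L$, chosen in the appendix. We call $\pi$ **central** if

$$\nu\le\pi_i\hat s_i\le2\nu\qquad\text{for all } i.$$

Central bid prices exist, since the minimizer of the convex function $D(\pi)-\frac32\nu\sum_i\ln\pi_i$ is central. For central $\pi$, the planned rates are feasible and earn $D(\pi)-\pi\cdot\hat s$. Therefore,

$$\hat z\le D(\pi)\le\hat z+2\nu m.\tag{2}$$

Our assumption concerns the curvature $\kappa_k(\lambda)=-\lambda R_k''(\lambda)$. We call the demand **$K$-regular at $\pi$** if the following hold in every market.

- We have $\hat\lambda_k>0$ and $S_k(\theta_k)\le K\hat\lambda_k$. The latter says that the planned price exceeds $\theta_k$ by at most $K$.
- On $[\hat\lambda_k/2,\bar\lambda_k]$, the function $R_k$ has four continuous derivatives, we have $1\le\kappa_k\le K$, and the first two derivatives of $\kappa_k$ with respect to $\ln\lambda$ are at most $K$ in absolute value.

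The lower bound of one fixes the unit of currency. Erdelyi and Topaloglu (2011) use two families of demand functions. For the exponential function $\rho_ke^{-p/b_k}$, we have $\kappa_k\equiv b_k$ and $S_k(\theta_k)=b_k\hat\lambda_k$. Thus, if all $b_k\in[1,K]$, then the demand is $K$-regular at *every* $\pi$, whatever the volumes $\rho_k$. For the linear function $\rho_k(1-p/b_k)$, we have $\kappa_k(\lambda)=2b_k\lambda/\rho_k$, and the demand is $K$-regular at $\pi$ if $\theta_k+2\le b_k\le K$ in every market.

The next lemma places each revenue function between two functions that are smooth at all rates. We use the upper one for the bound and the lower one for the policy.

**Lemma 1** *If the demand is $K$-regular at $\pi>0$, then there are functions $R_k^-$ and $R_k^+$ on $(0,\infty)$, with four continuous derivatives, such that the following hold.*

*(a) Both equal $R_k$ on $[0.9\hat\lambda_k,\bar\lambda_k]$, and $R_k^-\le R_k\le R_k^+$ on $(0,\bar\lambda_k]$.*

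*(b) We have $R_k^-(\lambda)\le(\theta_k+2K)\lambda$ for all $\lambda>0$.*

*(c) The curvatures $\kappa_k^\pm(\lambda)=-\lambda(R_k^\pm)''(\lambda)$ lie in $[1/10,16K]$, and their first two derivatives with respect to $\ln\lambda$ are bounded by a polynomial in $K$.*

## 3 Upper Bound by Variance Correction

By *weights*, we mean numbers $\gamma_i\ge\nu$ for the flight legs and $\lambda_k,h_k>0$ for the markets, constant within each period, with $\lambda_k/h_k\in[1/10,16K]$. Letting $\Gamma=\operatorname{diag}(\gamma)$, we define, for $k=(j,t)$,

$$M_t=\Gamma+\int_th_l\,a_la_l^\top,\qquad G_t=M_t^{-1},\qquad\delta_k=G_ta_k,\qquad q_k=a_k\cdot\delta_k,\qquad Q_t=\frac12\int_t\lambda_lq_l.\tag{3}$$

To interpret these quantities, suppose that we recover the seats $a_k$ by reducing the future rates by $v_l$ and the slacks by $w_i$, at the cost $\int_tv_l^2/(2h_l)+\sum_iw_i^2/(2\gamma_i)$. The cheapest solution to $\int_ta_lv_l+w=a_k$ is $v_l=h_l\,a_l\cdot\delta_k$ and $w=\Gamma\delta_k$, and it costs $q_k/2$. Since the variance of the demand accrues at rate $\lambda_k$, we can view $Q_0$ as the total cost of responding to the randomness.

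We let $Q(\pi)$ be the value of $Q_0$ under the weights

$$\lambda_k=\hat\lambda_k,\qquad h_k=\hat\lambda_k/\kappa_k(\hat\lambda_k),\qquad\gamma_i=\nu\,(1+\pi_i^{-2}).\tag{4}$$

A leg with a small bid price has a large $\gamma_i$ and gradually drops out of the calculation. Thus, we never need to classify the legs as binding or nonbinding. The next proposition shows that no policy avoids the cost $Q(\pi)$, up to one unit of revenue per leg.

**Proposition 1** *If the demand is $K$-regular at $\pi>0$, then $V_0(c)\le D(\pi)-Q(\pi)+m$.*

Within a period, $M_t$ is affine in $t$, so simultaneous diagonalization gives the integral $Q(\pi)$ in closed form. Finding central bid prices requires only the approximate minimization of a convex function of $m$ variables. In particular, for exponential demand with fixed $K$ and $L$, the bound can be computed to within one unit in polynomial time.

## 4 Pricing by Plan Adjustment

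Our policy starts from central bid prices $\pi$. It maintains a planned rate $\lambda_k$ for each remaining market, initially $\hat\lambda_k$. It sometimes generates simulated requests, which earn nothing and use no actual seats. We let $x$ be $c$ minus the seats of all requests so far, real or simulated, so that $x$ can become negative. At time $t$, the slack and the weights are

$$s=x-\int_ta_k\lambda_k,\qquad h_k=\lambda_k/\kappa_k^-(\lambda_k),\qquad\gamma_i=\nu+s_i^2/\nu.\tag{5}$$

Computing $\delta_{jt}$ from (3) with the current weights, the policy acts as follows.

1. If the actual seats for itinerary $j$ are available, then it charges the price that induces the rate $\min\{\lambda_{jt},\bar\lambda_{jt}\}$. Otherwise, it closes the itinerary. In either case, it adds simulated requests to bring the total request rate to $\lambda_{jt}$.
2. At a real or simulated request for itinerary $j$, it reduces each remaining planned rate $\lambda_l$ by $h_l\,a_l\cdot\delta_{jt}$.
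3. Between requests, it changes the remaining rates according to $d\lambda_l/dt=h_l\sum_j\lambda_{jt}\,a_l\cdot\delta_{jt}$.

The plan consists of one number for each itinerary and period. Evaluating the adjustments requires the inverse of one $m\times m$ matrix. We refer to this decision rule as PA, for plan adjustment, and denote its total expected revenue by $\Pi$.

**Proposition 2** *If $\pi$ is central and the demand is $K$-regular at $\pi$, then PA is well defined and $\Pi\ge D(\pi)-Q(\pi)-\bar C\,m\,(1+\ln\alpha)$, where $\bar C$ is a polynomial in $K$ and $L$.*

The same quantity $D(\pi)-Q(\pi)$ appears in both propositions. After enlarging $\bar C$, we obtain our main result.

**Theorem 1** *Let $\pi$ be central and let the demand be $K$-regular at $\pi$. The latter always holds for exponential demand with sensitivities in $[1,K]$. Then*

$$\Pi\ \le\ V_0(c)\ \le\ D(\pi)-Q(\pi)+m\ \le\ \Pi+\bar C\,m\,(1+\ln\alpha).$$

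*Furthermore,*

$$\big|\hat z-V_0(c)-Q(\pi)\big|\le\bar C\,m\,(1+\ln\alpha)\qquad\text{and}\qquad Q(\pi)\le\frac K2\sum_i\ln(1+c_i).$$

Scaling demand and capacity together leaves $\alpha$ unchanged. Thus, with exponential demand, the loss of PA stays bounded under the usual scaling on every network. This includes the case where the unconstrained demand on a leg exactly equals its capacity, which Wang and Wang (2022) exclude. When each leg sells on the order of $c$ seats at prices of order one, the relative error is of order $1/c$, uniformly in the size of the network.

## 5 Limits of Other Upper Bounds

A *revenue allocation bound* chooses bounded measurable functions $\mu_{ik}$ with $\sum_i\mu_{ik}(\lambda)=R_k(\lambda)$. For each leg $i$, it solves the pricing problem with the revenue rates $\mu_{ik}$ and the capacity constraint of leg $i$ alone, and it adds up the optimal values. The first method of Erdelyi and Topaloglu (2011) has this form. The bound from their second method is no smaller than a bound of this form, namely the one that allocates $\pi_ia_{ik}\lambda$ to each relaxed leg $i$. The next proposition shows that no choice of allocation has the accuracy of Theorem 1.

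**Proposition 3** *There are problems with two legs of capacity $c$, three itineraries, stationary exponential demand, $K=L=2$ and constant $\alpha$, in which every revenue allocation bound exceeds the optimal revenue by at least $(2/3-o(1))\ln c$ as $c\to\infty$.*

We also ask whether another tractable bound could be much more accurate than ours. The next proposition shows that the dependence on both $m$ and $\alpha$ is the best possible, however large the capacities are.

**Proposition 4** *There are absolute constants $\eta>0$ and $w_0$ such that, for any fixed integers $c\ge1$ and $w\ge w_0$, it is NP-hard to estimate the optimal revenue to within $\eta\,m\,(1+\ln\alpha)$. This holds for problems with stationary exponential demand, $K=1$, $L=3$, capacities in $\{c,c+1\}$ and $w\le\alpha\le2w$.*

## 6 Conclusions

We constructed an upper bound and a pricing policy that, for regular demand and fixed $K$, $L$ and $\alpha$, differ by a constant per flight leg on any network. The order of this error cannot be improved by a polynomial time bound unless P = NP. We did not optimize $\nu$ or $\bar C$, test the policy numerically or analyze its discretization in time. Our results do not cover finite price menus, cross-price effects or linear demand with itineraries that are priced out or nearly so.

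## Appendix: Omitted Proofs

We use $C$ for a positive number that may change from line to line, is bounded by a polynomial in $K$ and $L$, and does not depend on $\nu$. The proofs impose finitely many conditions of the form $\nu\ge C$, and we choose $\nu$ to satisfy all of them.

**Proof of Lemma 1** We drop the index $k$. We first extend $\kappa$ beyond $\bar\lambda$ by blending its second order Taylor polynomial in $\ln\lambda$ smoothly into the constant $\kappa(\bar\lambda)$, over an interval of length $1/(4K)$ in $\ln\lambda$. The extension lies in $[1/2,2K]$, and its first two derivatives in $\ln\lambda$ are bounded by $C$.

We fix a smooth function $\zeta$ with values in $[0,1]$ that vanishes below $0.8$ and equals one above $0.9$. Evaluating $\zeta$ at $\lambda/\hat\lambda$, we set

$$\kappa^+=\zeta\kappa+(1-\zeta)/10,\qquad\kappa^-=\zeta\kappa+16K(1-\zeta).$$

We let $R^\pm$ have these curvatures, together with the value and slope of $R$ at $\hat\lambda$. This gives (c) and the equalities in (a). For $\lambda\le\hat\lambda$,

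$$R^\pm(\lambda)=S(\theta)+\theta\lambda-\int_\lambda^{\hat\lambda}(1-\lambda/v)\,\kappa^\pm(v)\,dv.$$

The same formula holds for $R$ on $[\hat\lambda/2,\hat\lambda]$, where $\kappa^+\le\kappa\le\kappa^-$. Thus, (a) holds for $\lambda\ge\hat\lambda/2$. So does (b), because $R^-(\lambda)\le S(\theta)+\theta\lambda\le K\hat\lambda+\theta\lambda$.

Now let $\lambda<\hat\lambda/2$. The integral of $1-\lambda/v$ over $[0.5\hat\lambda,0.8\hat\lambda]$ is at least $(0.3-0.5\ln1.6)\hat\lambda>\hat\lambda/16$. Hence, $R^-(\lambda)\le S(\theta)+\theta\lambda-K\hat\lambda\le\theta\lambda\le R(\lambda)$, where the last step uses concavity and $R(0)=0$. Bounding $R$ by its tangent at $\hat\lambda/2$, we also have $R^+(\lambda)-R(\lambda)\ge0.9\hat\lambda/16-\hat\lambda/20>0$. □

Propositions 1 and 2 rest on two lemmas that hold for arbitrary weights. For $k=(j,t)$, we define $\varepsilon_k\ge0$ and $\Psi_t$ by

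$$\varepsilon_k^2=\frac1\nu\,\delta_k^\top\Gamma\delta_k+\int_th_lq_l\,(a_l\cdot\delta_k)^2,\qquad\Psi_t=\int_th_l\,\varepsilon_l^2.$$

Each request will cause an error proportional to $\varepsilon_k^2$. The first lemma bounds the total of these errors when the weights are fixed. We write $q_{lt}=a_l^\top G_ta_l$ and $g_{it}=(G_t)_{ii}$.

**Lemma 2** *We have $q_k\le L^2/\nu$, $q_{lt}\le L^2/\nu$, $\varepsilon_k\le L^2/\nu$ and $|a_l\cdot\delta_k|\le L\varepsilon_k$. In particular, $q_k\le L\varepsilon_k$. Furthermore,*

$$\Psi_t=\frac1\nu\sum_i(1-\gamma_ig_{it})+\int_th_lq_l\,(q_l-q_{lt})\ \le\ \frac{2L^2m}\nu.\tag{6}$$

**Proof** The first two bounds follow from $G_t\preceq I/\nu$. They give $\varepsilon_k^2\le(L^2/\nu)\,\delta_k^\top M_t\delta_k=(L^2/\nu)\,q_k\le L^4/\nu^2$. Since $\gamma_i\ge\nu$,

$$(a_l\cdot\delta_k)^2\le\frac{L^2}\nu\,\delta_k^\top\Gamma\delta_k\le L^2\varepsilon_k^2.\tag{7}$$

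Differentiating the inverse in (3) gives

$$\partial_tG_t=\sum_jh_{jt}\,\delta_{jt}\delta_{jt}^\top,\qquad G_\tau=\Gamma^{-1}.\tag{8}$$

Integrating the first part of $h_k\varepsilon_k^2$ with (8) gives the first term in (6). For the second part, we integrate first over the markets $k$ between time $t$ and the time of $l$. By (8), the integral of $h_k(a_l\cdot\delta_k)^2$ over these markets is $q_l-q_{lt}$, which gives the second term.

The first term is at most $m/\nu$. The second is at most $\int_th_lq_l^2$, which is at most $L^2$ times the first term by (7). □

The second lemma lets the weights move. We fix $k=(j,t)$, write $\delta=\delta_k$ and $\varepsilon=\varepsilon_k$, and set

$$u_i=\sqrt{\gamma_i/\nu}\,|\delta_i|,\qquad u_l=|a_l\cdot\delta|,\qquad\text{so that}\qquad\varepsilon^2=\sum_iu_i^2+\int_th_lq_lu_l^2.$$

A *perturbation for $k$* is a twice continuously differentiable family of weights, indexed by $\omega\in[0,1]$ and starting from the given weights, in which each weight $f$ satisfies

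$$|f'|\le Cuf,\qquad|f''|\le Cu^2f.\tag{9}$$

Here $u=u_i$ for $f=\gamma_i$, and $u=u_l$ for $f=\lambda_l$ or $h_l$. Primes denote derivatives in $\omega$, and $u$, $\delta$ and $\varepsilon$ keep their values from $\omega=0$.

**Lemma 3** *Along a perturbation for $k=(j,t)$, each weight stays within a factor $1\pm C\varepsilon$ of its initial value, $|Q_t''|\le C\varepsilon^2$ and $|\Psi_t''|\le C\varepsilon^2/\nu$.*

**Proof** By Lemma 2, every $u$ is at most $L\varepsilon\le L^3/\nu$, so (9) gives the first claim for large $\nu$. The matrices $M_r$ and $G_r$ then stay within such a factor in the semidefinite order. Thus, at every $\omega$,

$$E:=\sum_iu_i^2+\int_th_lq_lu_l^2\le C\varepsilon^2.$$

We now work at a fixed $\omega$. For $r\ge t$, let $N_r=\operatorname{diag}(u_i^2\gamma_i)+\int_ru_l^2h_l\,a_la_l^\top$. By (9) and the Cauchy–Schwarz inequality,

$$|v^\top M_r'w|\le C\,(v^\top N_rv)^{1/2}(w^\top M_rw)^{1/2},\qquad|v^\top M_r''v|\le C\,v^\top N_rv.$$

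Given a vector $b$, let $f=b^\top G_rb$, $v=G_rb$ and $n=v^\top N_rv$. We have $f'=-v^\top M_r'v$ and $f''=2v^\top M_r'G_rM_r'v-v^\top M_r''v$. Using the inequalities above with $w=v$ and with $w=G_rM_r'v$, we obtain $|f'|\le C\sqrt{fn}$ and $|f''|\le Cn$. In other words, $f$ satisfies (9) with $u^2=n/f$.

We let $n_l$, $n_{lt}$ and $n_{it}$ be the values of $n$ for $f=q_l$, $q_{lt}$ and $g_{it}$. By (8) and a change in the order of integration,

$$\int_th_ln_l=\int_t^\tau\operatorname{tr}(N_r\,\partial_rG_r)\,dr=\sum_iu_i^2(1-\gamma_ig_{it})+\int_tu_l^2h_l(q_l-q_{lt})=E-\operatorname{tr}(N_tG_t).$$

We also have $\sum_i\gamma_in_{it}+\int_th_ln_{lt}=\operatorname{tr}(G_tN_tG_tM_t)=\operatorname{tr}(N_tG_t)$. Adding the two identities gives

$$\int_th_l\,(n_l+n_{lt})+\sum_i\gamma_in_{it}=E.\tag{10}$$

If two or three positive factors satisfy (9), then their product satisfies (9) with $u^2$ equal to the sum of their values of $u^2$. Using $\lambda_l\le16Kh_l$, $\gamma_ig_{it}\le1$ and $q_l,q_{lt}\le L^2/\nu$, we get

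$$|(\lambda_lq_l)''|\le Ch_l(q_lu_l^2+n_l),\qquad|(\gamma_ig_{it})''|\le C(u_i^2+\gamma_in_{it}),$$

$$|(h_lq_l^2)''|+|(h_lq_lq_{lt})''|\le\frac C\nu\,h_l\,(q_lu_l^2+n_l+n_{lt}).$$

Summing these bounds in (3) and (6) and applying (10) yields $|Q_t''|\le CE$ and $|\Psi_t''|\le CE/\nu$. □

**Proof of Proposition 1** We construct a supersolution to (1). Let $S_k^+(\theta)=\sup_{\lambda>0}\{R_k^+(\lambda)-\theta\lambda\}$. This function is decreasing and satisfies $S_k^+\ge S_k\ge0$. Its maximizer $\lambda$ satisfies $(S_k^+)'=-\lambda$ and $d\ln\lambda/d\theta=-1/\kappa_k^+(\lambda)$.

With each vector $y>0$, we associate the weights

$$\lambda_k=-(S_k^+)'(a_k\cdot y),\qquad h_k=(S_k^+)''(a_k\cdot y)=\lambda_k/\kappa_k^+(\lambda_k),\qquad\gamma_i=\nu(1+y_i^{-2}).$$

At $y=\pi$, these are the weights in (4). The function

$$B(y)=\nu\sum_i\Big[\tfrac12(y_i-\pi_i)^2+\frac{y_i}{\pi_i}-1-\ln\frac{y_i}{\pi_i}\Big]$$

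is nonnegative, vanishes at $\pi$ and has Hessian $\Gamma$. For a number $\beta\in(0,\nu]$ chosen below, we define

$$F_t(y)=\int_tS_k^+(a_k\cdot y)+B(y)-Q_t(y)+\beta\,\Psi_t(y),\qquad W_t(x)=\min_{y>0}\{y\cdot x+F_t(y)\}.$$

The first two terms of $F_t$ together have Hessian $M_t$. Since $\lambda_k\le\bar\lambda_k$ for $y>0$, all terms other than $B$ are bounded, and they are Lipschitz in $t$ uniformly in $y$. Therefore, the minimum is attained for every $x\in\mathbb R^m$, and $W_t(x)$ is Lipschitz in $t$. For almost every $t$, taking any minimizer $y$ and its weights, we have

$$\partial_tW_t(x)=\partial_tF_t(y)=-\sum_j\Big[S_{jt}^+(a_j\cdot y)-\tfrac12\lambda_{jt}q_{jt}+\beta h_{jt}\varepsilon_{jt}^2\Big].\tag{11}$$

We fix $k=(j,t)$ and drop this index. Since $|\delta_i|/y_i\le u_i\le\varepsilon\le1/2$, the path $y+\omega\delta$ stays positive and the weights $\gamma_i$ satisfy (9) along it. By Lemma 1(c), so do $\lambda_l$ and $h_l$. Hence, the path is a perturbation for $k$.

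Let $f(\omega)=(y+\omega\delta)\cdot x+F_t(y+\omega\delta)$. We have $f(0)=W_t(x)$ and $f'(0)=0$. By Lemma 3, $\beta\le\nu$ and $q\le L\varepsilon$,

$$f''=\delta^\top M_t(\omega)\,\delta-Q_t''+\beta\Psi_t''\le(1+C\varepsilon)q+C\varepsilon^2\le q+C\varepsilon^2.$$

Using $y+\delta$ in the minimum that defines $W_t(x-a)$ gives $W_t(x-a)\le f(1)-a\cdot y-q$. Thus,

$$W_t(x)-W_t(x-a)\ge a\cdot y+\tfrac12q-C\varepsilon^2.$$

For $|\xi|\le1$, we have $S^+(a\cdot y+\xi)\le S^+(a\cdot y)-\lambda\xi+C\lambda\xi^2$. We apply this with $\xi=q/2-C\varepsilon^2$, for which $|\xi|\le C\varepsilon\le1$. Since $S^+$ is decreasing,

$$S^+\big(W_t(x)-W_t(x-a)\big)\le S^+(a\cdot y)-\tfrac12\lambda q+Ch\varepsilon^2.$$

The last constant depends on neither $\beta$ nor $\nu$. We take $\beta$ equal to it and require $\nu\ge2L^2\beta$. By (11),

$$-\partial_tW_t(x)\ge\sum_jS_{jt}^+\big(W_t(x)-W_t(x-a_j)\big).$$

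The terms on the right are nonnegative, and each dominates the corresponding maximum in (1). Also, $F_\tau=B\ge0$, so $W_\tau(x)\ge0$ for $x\ge0$. By Dynkin's formula, every policy earns at most $W_0(c)$ in expectation. Taking $y=\pi$ and using (6), we get $W_0(c)\le D(\pi)-Q(\pi)+m$. □

**Proof of Proposition 2** We proceed in four steps.

*Step 1: The process.* Since $M_t\delta_{jt}=a_j$, a request for itinerary $j$ changes the slack by

$$-a_j+\int_th_l\,a_la_l^\top\delta_{jt}=-\Gamma\delta_{jt}.$$

The same calculation gives $ds/dt=\sum_j\lambda_{jt}\Gamma\delta_{jt}$ between requests. Thus, the motion of the state $(\lambda,s)$ between requests exactly compensates its jumps, and its coordinates are local martingales.

For a request in market $k=(j,t)$, we interpolate the jump by

$$\lambda_l(\omega)=\lambda_l-\omega h_l\,a_l\cdot\delta,\qquad s_i(\omega)=s_i-\omega\gamma_i\delta_i,$$

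with the weights determined by (5). We have $|\lambda_l'|\le10u_l\lambda_l\le\lambda_l/2$ and $|s_i'|=u_i\sqrt{\nu^2+s_i^2}$, where $u_i\le1/2$. Hence, $\lambda_l$ and $\sqrt{\nu^2+s_i^2}=\sqrt{\nu\gamma_i}$ change by at most a factor of two. Differentiating (5) and using Lemma 1(c) now gives (9), so this path is a perturbation for $k$.

While all planned rates are below a level $N$, requests arrive at a bounded rate, and $\ln\lambda_l$ and $\ln\gamma_i$ have bounded speeds and jumps. The process is therefore well defined until a rate exceeds $N$. The finitely many planned rates are nonnegative local martingales, so this event has probability $O(1/N)$. It follows that the process is defined on the whole horizon and the expected number of requests is finite.

*Step 2: The revenue.* Let $\bar p=L\max_i\pi_i+2K$, and define

$$\ell_k(\lambda)=S_k(\theta_k)+\theta_k\lambda-R_k^-(\lambda),\qquad\phi_i(s)=\pi_is+\frac{\bar p}2\Big(\sqrt{\nu^2+s^2}-s\Big).$$

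We have $\ell_k\ge0$, $\ell_k(\hat\lambda_k)=0$ and $\ell_k''(\lambda_k)=1/h_k$. We also have $\phi_i(s)\ge\pi_is+\bar p\max\{-s,0\}\ge0$ and $\phi_i''(s_i)\le\bar p/(2\gamma_i)$.

For a past market, we let $\lambda_k$ be the planned rate in force at its time. If the itinerary is open, then it earns revenue at rate $R_k(\min\{\lambda_k,\bar\lambda_k\})\ge R_k^-(\lambda_k)$, because $R_k^-$ decreases beyond $\bar\lambda_k$. If it is closed, then it earns zero, which is at least $R_k^-(\lambda_k)-\bar p\lambda_k$ by Lemma 1(b).

The vector $x$ is integral and never exceeds the actual remaining capacity. Thus, each simulated request for a closed itinerary increases $\sum_i\max\{-x_i,0\}$ by at least one. At time $\tau$, we have $x=s$ and $\mathbb E\int_0\theta_k\lambda_k=\pi\cdot(c-\mathbb Es)$. Combining these observations, with $s$ evaluated at time $\tau$, gives

$$\Pi\ge D(\pi)-\mathbb E\Big\{\int_0\ell_k(\lambda_k)+\sum_i\phi_i(s_i)\Big\}.\tag{12}$$

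*Step 3: A supermartingale.* For a number $\beta>0$ chosen below, let

$$Y_t=\int_0\ell_l(\lambda_l)+\sum_i\phi_i(s_i)+Q_t+\beta\,\Psi_t,$$

where the remaining markets use the current plan. With the state held fixed, the time derivative of $Y_t$ is $-\sum_j[\frac12\lambda_{jt}q_{jt}+\beta h_{jt}\varepsilon_{jt}^2]$. Along the perturbation for $k=(j,t)$, Lemma 3 gives

$$Y_t''=\int_t\frac{(h_l\,a_l\cdot\delta)^2}{h_l(\omega)}+\sum_i\phi_i''(s_i(\omega))\,\gamma_i^2\delta_i^2+Q_t''+\beta\Psi_t''\le q+C\Big(\bar p\,\nu+\frac\beta\nu\Big)\varepsilon^2.$$

Here we used $\int_th_l(a_l\cdot\delta)^2\le q\le L\varepsilon$ and $\delta^\top\Gamma\delta\le\nu\varepsilon^2$.

The motion between requests cancels the first order part of each jump. By Taylor's theorem, the drift of $Y_t$ is therefore at most

$$\sum_jh_{jt}\,\varepsilon_{jt}^2\,\Big[C\bar p\,\nu+\frac{C\beta}\nu-\beta\Big].$$

With this constant $C$, we require $\nu\ge2C$ and choose $\beta=2C\bar p\,\nu$. The drift is then nonpositive, so $Y_t$ is a nonnegative local supermartingale and $\mathbb EY_\tau\le Y_0$. Since $Q_\tau=\Psi_\tau=0$, inequality (12) gives $\Pi\ge D(\pi)-Y_0$.

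*Step 4: The initial value.* At time zero, $\lambda_k$ and $h_k$ are as in (4), and centrality gives $\gamma_i\ge\nu(1+\pi_i^{-2})$. Hence, $Q_0\le Q(\pi)$. Centrality also gives $\phi_i(\hat s_i)\le2\nu+\bar p\,\nu/2$, and (6) gives $\beta\Psi_0\le C\bar p\,m$. Therefore, $Y_0\le Q(\pi)+C\nu\bar p\,m$.

It remains to bound $\bar p$. If market $k$ uses leg $i$, then $\pi_i\le\theta_k=R_k'(\hat\lambda_k)-R_k'(\bar\lambda_k)\le K\ln(\bar\lambda_k/\hat\lambda_k)$. Thus, if $\pi_i\ge K(1+\ln\alpha)$, then the plan uses at most $c_i/e$ seats on leg $i$. In that case, $\hat s_i\ge1/2$ and $\pi_i\le4\nu$. We conclude that $\bar p\le C\nu(1+\ln\alpha)$. The result follows because $\nu$ is a polynomial in $K$ and $L$. □

**Proof of Theorem 1** PA is a feasible policy, so $\Pi\le V_0(c)$. The rest of the first chain follows from Propositions 1 and 2. Together with (2), it gives the estimate for $\hat z-V_0(c)$.

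Under the weights in (4), we have $h_k\le\lambda_k\le Kh_k$ and $\partial_t\ln\det M_t=-\sum_jh_{jt}q_{jt}$. Since the planned rates are feasible, $(M_0)_{ii}\le\gamma_i+Lc_i$. By Hadamard's inequality and $\gamma_i\ge\nu\ge L$,

$$Q(\pi)\le\frac K2\ln\frac{\det M_0}{\det\Gamma}\le\frac K2\sum_i\ln(1+c_i).\qquad\square$$

**Proof of Proposition 3** We take $\tau=1$. Each leg has a local itinerary with demand function $(c/2)e^{(3-p)/2}$. A through itinerary uses both legs and has demand function $(c/2)e^{(4-p)/2}$. The function $D/c$ is strictly convex and does not depend on $c$. Its minimizer is $(1,1)$, at which all three rates equal $c/2$, and $\hat z=5c$.

By (2), central bid prices tend to $(1,1)$. Since $\lambda_k=2h_k$, we have $Q(\pi)=\ln(\det M_0/\det\Gamma)=2\ln c+O(1)$. By Theorem 1, the optimal revenue is $5c-2\ln c+O(1)$.

Next, let $v$ be the optimal revenue of one leg that collects its local revenue and half of the through revenue. This problem has exponential demand with sensitivities two and one. Its deterministic value is $5c/2$, attained at bid price one with both rates equal to $c/2$. At this bid price, $\sum_j\lambda_j=c$ and $\sum_jh_j=3c/4$. For a single leg with stationary demand,

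$$Q_0=\frac{\sum_j\lambda_j}{2\sum_jh_j}\,\ln\Big(1+\frac{\sum_jh_j}\gamma\Big).$$

Central bid prices again converge to the deterministic one, so Theorem 1 gives $v=5c/2-(2/3+o(1))\ln c$.

Now consider any allocation. In the problem for each leg, we price its local itinerary and the through itinerary by the policy that attains $v$. The other local itinerary uses no capacity in this problem, so we give it the local rates of an independently simulated copy of the same policy. At each time, the rate of each itinerary then has the same distribution in both single leg problems. Thus, the allocated expected revenues add up to $2v$. Randomized policies cannot exceed the optimal values of these problems, so the bound is at least $2v=5c-(4/3+o(1))\ln c$. □

**Proof of Proposition 4** There is $\eta_0>0$ such that it is NP-hard to estimate the size $\iota$ of a largest independent set in a cubic graph with $n$ vertices to within $\eta_0n$; see Alimonti and Kann (2000) and Chlebík and Chlebíková (2006).

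We take $\tau=1$ and demand functions $w_je^{1-p}$. In this case, (1) is linear in $e^{V_t(x)}$, as Gallego and van Ryzin (1994) observe for a single leg. Direct substitution shows that

$$V_t(x)=\ln\sum_{N:\ \sum_ja_jN_j\le x}\ \prod_j\frac{(w_j(1-t))^{N_j}}{N_j!},\tag{13}$$

where $N$ ranges over nonnegative integer vectors.

For each edge of the graph, we create two legs with capacities $c+1$ and $c$, along with an itinerary that uses both and has $w_j=cw$. For each vertex, we create an itinerary with $w_j=w$ that uses the larger leg of each of its three edges. Then $m=3n$ and $w\le\alpha\le2w$.

Let $Z_d=\sum_{r=0}^d(cw)^r/r!$, with $Z_d=0$ for $d<0$. Comparing terms gives $Z_{d-1}\le Z_d/w$ for $d\le c$. Given vertex sales $N$, define the overload of an edge $e=\{v,v'\}$ as $o_e=\max\{N_v+N_{v'}-1,0\}$. Writing $V$ for the optimal revenue, (13) gives

$$V-\tfrac32n\ln Z_c=\ln\sum_N\ \prod_v\frac{w^{N_v}}{N_v!}\prod_e\frac{Z_{c-o_e}}{Z_c}.$$

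A largest independent set contributes $w^\iota$ to the sum. For the other direction, we repeatedly remove one sale at an endpoint of an overloaded edge. After at most $\sum_eo_e$ removals, an independent set remains, so $\sum_vN_v\le\iota+\sum_eo_e$. Each term is therefore at most $w^\iota/\prod_vN_v!$, and

$$\iota\ln w\ \le\ V-\tfrac32n\ln Z_c\ \le\ \iota\ln w+n.$$

For $w\ge6$, we have $1+\ln\alpha\le2\ln w$. Hence, an estimate of $V$ with error $\eta\,m(1+\ln\alpha)$ yields an estimate of $\iota$ with error at most $(6\eta+1/\ln w)\,n$. This is less than $\eta_0n$ when $\eta=\eta_0/12$ and $w_0$ is large enough. □
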